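\documentclass[a4paper, 10pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algtext*{EndFor}
\usepackage{enumerate}

\newtheorem{defn}{\bf Definition}
\newtheorem{prop}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{corol}{\bf Corollary}[section]

\newcommand{\cqfd}{\hfill \rule{2mm}{2mm}\medbreak}
\renewenvironment{proof}{{\bfseries Proof:}}{\cqfd}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sloc}{\sigma_{\mathrm{loc}}}
\newcommand{\sglob}{\sigma_{\mathrm{glob}}}

\title{\LARGE \bf
Optimal Selection of Excitations and Measurements\\ for Network Identifiability: Hardness and Approximation
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

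\begin{abstract}
Consider a connected network of $n$ nodes with known topology, whose edges all carry unknown transfer functions. It can be identified by exciting and measuring every node, which takes $2n$ signals, and never with fewer than $n$ signals. We study the problem of finding the fewest excitations and measurements that make the whole network generically identifiable, in the single-frequency model of Legat and Hendrickx.

We prove that no polynomial-time algorithm achieves a constant factor better than the trivial factor 2, unless P\,=\,NP. For every small $\epsilon>0$, it is NP-hard to distinguish three-layer feedforward networks that are globally identifiable with $n$ signals from those that need $(2-\epsilon)n$ signals even for local identifiability. We then show that global identifiability can require $3/2-\epsilon$ times as many signals as local identifiability, and never more than $3/2$ times as many. Finally, for planar networks and all networks excluding a fixed minor, we give a deterministic polynomial-time algorithm that comes within any fixed factor $1+\epsilon$ of the optimum. It applies to both notions, and allows feedback loops and unbounded degrees.
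\end{abstract}

\section{INTRODUCTION}

This paper is about the number of actuators and sensors needed to identify a dynamical network, and about the difficulty of placing them. The network is a directed graph $(V,E)$ on $n$ nodes. Its edges carry unknown linear time-invariant transfer functions, also called modules.

\medskip

The node signals $w$, excitations $r$, measurements $y$ and noises $v_1,v_2$ obey
\begin{align}\label{eq:model}\begin{split}
w &= G(z)w + Br + v_1,\\
y &= Cw + v_2,
\end{split}\end{align}
where $G_{ij}(z)$ is the module on the edge $j\to i$, and is zero if there is no such edge. The matrices $B$ and $C$ consist of the columns and rows of the identity indexed by the set $\cB$ of excited nodes and the set $\cC$ of measured nodes. We call $(\cB,\cC)$ a \emph{pattern}, and each excitation or measurement a \emph{signal}. An experiment reveals $C(I-G)^{-1}B$. We look for \emph{a pattern with the fewest signals for which this matrix determines $G$}.

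\medskip

A general framework for network identifiability is given in \cite{weerts}. When all nodes are excited, generic identifiability is characterized by vertex-disjoint paths \cite{hgb}. When all nodes are measured, the dual condition leads to an allocation procedure based on pseudotrees \cite{csv}. For a single module, both kinds of signals can be placed by means of disconnecting sets \cite{shi}.

\medskip

For the whole network, every node needs at least one signal \cite{bgh}, so the optimum lies between $n$ and $2n$. The suitable patterns are known for trees \cite{bgh} and for isolated loops \cite{loops}. Patterns for acyclic networks are constructed in \cite{dags}, \cite{acyclic}, and necessary conditions for general networks appear in \cite{necessary}.

\medskip

Legat and Hendrickx \cite{lh} treated arbitrary topologies by introducing local identifiability, which they characterized by a rank condition that can be tested at a random point. They put forward the optimization of the pattern as a reason to seek a graph-theoretical characterization, and asked whether local and global identifiability coincide. Selection algorithms for the local notion were later developed in \cite{thesis}. Hansson \cite{hansson} recently showed that the two notions differ, with six-node networks whose data leave two solutions. In his examples and their extensions, a bounded number of additional signals removes the ambiguity.

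\medskip

Two questions remain. How close to the optimal pattern can an efficient algorithm get? And how many more signals may be needed to make the solution unique, and not merely isolated? For general networks, we know of no earlier approximation guarantee below the factor 2 obtained by exciting and measuring everything, and of no matching lower bound.

\medskip

We answer both questions. First, the factor 2 cannot be improved unless P\,=\,NP, even for three-layer feedforward networks in which one signal per node is promised to suffice (Theorem~\ref{thm:two}). No characterization of identifiability, however simple, can circumvent this obstacle. Second, the supremum of the ratio between the global and local optima is exactly $3/2$ (Theorem~\ref{thm:gap}). The upper bound follows readily from known facts, and the contribution is the matching construction. Third, both optima can be approximated within any fixed factor $1+\epsilon$ when the graph excludes a fixed minor, for instance when it is planar (Theorem~\ref{thm:scheme}). This algorithm needs no characterization of identifiability, as it only tests pieces of bounded size.

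\medskip

Our lower bounds start from the hardness of hypergraph vertex cover \cite{dgkr}. Reductions from covering problems were used for actuator placement in the context of controllability in \cite{olshevsky}. Our algorithm follows the separator method of Lipton and Tarjan \cite{lt}. The difficulty here is that the pieces remain coupled even when the separator is both excited and measured.

\medskip
\noindent\textbf{Assumptions}: The graph has no self-loops and no isolated nodes, and all its modules are unknown. The matrix $I-G$ is invertible, $C(I-G)^{-1}B$ is known exactly, and no information is drawn from the noise or from the orders of the modules. As in \cite{lh}, we work at one frequency, so $G$ and $T=(I-G)^{-1}$ are complex matrices. All theorems are stated in this model. Section~\ref{sec:two} explains why the first one also holds for rational transfer functions.

\section{VALID PATTERNS}\label{sec:valid}

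We write $T_{X,Y}$ for the submatrix of $T$ with rows $X$ and columns $Y$, and $N^-(v)$, $N^+(v)$ for the sets of in-neighbors and out-neighbors of $v$. The \emph{data} of a pattern are the entries of $T_{\cC,\cB}$. The \emph{fiber} of $G$ is the set of matrices $\tilde G$ supported on the edges, with $I-\tilde G$ invertible, that have the same data as $G$.

\medskip

\begin{defn}
A pattern is \emph{globally valid} if the fiber of $G$ is $\{G\}$ for almost all $G$. It is \emph{locally valid} if $G$ is isolated in its fiber for almost all $G$. The least values of $|\cB|+|\cC|$ over such patterns are denoted by $\sglob$ and $\sloc$ respectively.
\end{defn}

\medskip

These are the generic identifiability and generic local identifiability of \cite{lh}. Both are preserved when signals are added. They are also preserved when all edges are reversed and $\cB$, $\cC$ are exchanged, since this transposes $T$.

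\medskip
\noindent\textbf{Genericity:} A point $x\in\mathbb{C}^d$ is \emph{generic} if its coordinates are algebraically independent over $\mathbb{Q}$. Almost all points are generic. Every map $f$ below is rational, with coefficients in $\mathbb{Q}$, and its domain is the set where some polynomial over $\mathbb{Q}$ does not vanish. We use two classical facts, which follow from the fiber dimension theorem \cite{mumford} and from quantifier elimination over $\mathbb{C}$ \cite[Ch.~1]{bpr}.
\begin{enumerate}
\item[(G1)] If $x$ is generic, every component of $f^{-1}(f(x))$ has dimension $\dim\ker\nabla f(x)$. If this fiber is finite, the coordinates of its points are algebraic over $\mathbb{Q}(x)$.
\item[(G2)] A set defined by polynomial equations with algebraic coefficients, Boolean operations and quantifiers over $\mathbb{C}$ contains either all generic points or none. Which case holds is decidable.
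\end{enumerate}
Validity can thus be checked at any one generic $G$. Global validity means that its fiber is a single point. Local validity means that its fiber is finite, which is equivalent to the rank condition of \cite{lh}.

\medskip

The next lemma is known \cite{hgb}, \cite{bgh}, \cite{necessary}, \cite{lh}. We include its short proof.

\medskip

\begin{lemma}\label{lem:basic}
Let $(\cB,\cC)$ be locally valid and $G$ be generic. Then:
\begin{enumerate}[(i)]
\item $\cB\cup\cC=V$;
\item for every node $v$, the rows of $T_{N^-(v),\cB}$ are independent, and so are the columns of $T_{\cC,N^+(v)}$;
\item $(\cB,V)$ and $(V,\cC)$ are globally valid.
\end{enumerate}
\end{lemma}

\medskip

\begin{proof}
If $v\notin\cB\cup\cC$, multiplying the edges into $v$ by $\theta\ne0$ and those out of $v$ by $1/\theta$ preserves the data. This gives (i).

For $\tilde G=G+\Delta$, we have $\tilde T-T=\tilde T\Delta T$. Hence $\tilde T_{V,\cB}=T_{V,\cB}$ if and only if $\Delta T_{V,\cB}=0$. Row $v$ of $\Delta$ is an arbitrary vector supported on $N^-(v)$. A dependence among the rows of $T_{N^-(v),\cB}$ would therefore give points of the fiber arbitrarily close to $G$. In the absence of such dependences, $\Delta T_{V,\cB}=0$ forces $\Delta=0$. This proves the first halves of (ii) and (iii), and the second halves follow by transposition.
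\end{proof}

In particular, $n\le\sloc\le\sglob\le 2n$.

\medskip

Our reductions use $k$-uniform hypergraphs. Such a hypergraph $\cH$ consists of a set $U$ of $N$ vertices and of $m$ subsets of $U$ of size $k$, called hyperedges. A \emph{cover} is a set of vertices meeting every hyperedge, and $\tau(\cH)$ is the least size of a cover.

\medskip

\begin{thm}[Dinur, Guruswami, Khot, Regev \cite{dgkr}]\label{thm:dgkr}
For every $\delta\in(0,1/2)$, there is a $k\ge3$ such that it is NP-hard to distinguish $k$-uniform hypergraphs with $\tau(\cH)\le\delta N$ from those with $\tau(\cH)\ge(1-\delta)N$.
\end{thm}

\section{HARDNESS OF SIGNAL SELECTION}\label{sec:two}

A \emph{three-layer network} consists of sources, middle nodes and sinks. Each of its edges goes from a source to a middle node or from a middle node to a sink.

\medskip

\begin{thm}\label{thm:two}
For every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish between the following two kinds of three-layer networks:
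\begin{enumerate}[(i)]
\item some globally valid pattern has exactly one signal per node, and $|\cB|\le\epsilon n$;
\item every locally valid pattern has $|\cB|\ge(1-\epsilon)n$ and $|\cC|\ge(1-\epsilon)n$.
\end{enumerate}
\end{thm}

\medskip

Every node added by a reduction costs at least one signal, so the nodes encoding the constraints must form a small fraction of the network. We achieve this by letting many copies of one hypergraph share them.

Given $\cH$ and positive integers $M$ and $p$, take as middle layer $M$ copies of $U$, with nodes $(u,a)$ for $u\in U$ and $1\le a\le M$. Add the following sources and sinks:
\begin{itemize}
\item for each copy, $k-1$ \emph{private} sources and $p$ \emph{private} sinks, each adjacent to all $N$ nodes of that copy;
\item for each $u\in U$, a source $s_u$ and a sink $t_u$, adjacent to $(u,a)$ for all $a$;
\item for each hyperedge $F$, a sink $t_F$ adjacent to $(u,a)$ for all $u\in F$ and all $a$;
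\item a source $s_*$ adjacent to all middle nodes.
\end{itemize}

\medskip

\begin{lemma}\label{lem:layers}
This network has the following properties.
\begin{enumerate}[(i)]
\item Let $W$ be a cover with $|W|\le p$. Exciting the sources and the nodes $(u,a)$ with $u\in W$, and measuring all other nodes, is globally valid.
\item Every locally valid pattern has $|\cC|\ge MN$ and $|\cB|\ge\big(M-m(N+1)\big)\tau(\cH)$.
\end{enumerate}
\end{lemma}

\medskip

\begin{proof}
(i) We recover a generic $G$ from its data. The edges into a measured middle node and the edges out of an excited middle node are entries of the data. For a source $s$ and a sink $t$, we also know
\begin{align}\label{eq:st}
T_{ts}=\sum_{v}G_{tv}G_{vs},
\end{align}
where $v$ ranges over the middle nodes adjacent to both. In each term, one factor is already known and is nonzero.

If $s$ is a private source of copy $a$ and $t=t_u$, the sum has the single term $v=(u,a)$, so both factors are determined. The same holds if $s=s_u$ and $t$ is a private sink of copy $a$. Only edges at $s_*$ and at the sinks $t_F$ remain unknown.

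Fix a copy $a$. Take $s=s_*$ in \eqref{eq:st} and let $t$ range over its private sinks. This gives $p$ linear equations in the $|W|\le p$ unknown edges $s_*\to(u,a)$, $u\in W$. Next, take $t=t_F$ and let $s$ range over its private sources. This gives $k-1$ linear equations in the unknown edges $(u,a)\to t_F$, $u\in F\setminus W$. There are at most $k-1$ of them because $W$ meets $F$. The coefficients of each system are distinct entries of the generic $G$, already recovered. Each system thus has full column rank, and $G$ is determined.

(ii) The source $s_*$ has $MN$ out-neighbors, so $|\cC|\ge MN$ by Lemma~\ref{lem:basic}(ii).

Fix a hyperedge $F$, and suppose that there are $\ell$ copies in which no node of $F$ is excited. The corresponding $k\ell$ rows of $T_{N^-(t_F),\cB}$ are independent. They vanish outside the columns of the $(k-1)\ell$ private sources of these copies and of the $N+1$ non-private sources. Hence
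\begin{align*}
k\ell\le(k-1)\ell+N+1,
\end{align*}
that is, $\ell\le N+1$. Summing over $F$, we see that the excited nodes form a cover in all but at most $m(N+1)$ copies.
\end{proof}

\textbf{Proof of Theorem \ref{thm:two}:}
Fix a rational $\delta\in(0,\epsilon/5]$ and let $\cH$ be an instance of Theorem~\ref{thm:dgkr}. Replacing $\cH$ by disjoint copies of itself, we may assume $\delta N\ge k$. Set
\begin{align*}
p=\lfloor\delta N\rfloor,\qquad M=\lceil (m+2)(N+1)/\delta\rceil .
\end{align*}
The network is built in polynomial time. It has $M(k-1+p)+m+2N+1\le3\delta MN$ sources and sinks, so $MN\le n\le(1+3\delta)MN$.

If $\tau(\cH)\le\delta N$, Lemma~\ref{lem:layers}(i) gives a globally valid pattern with one signal per node and
\begin{align*}
|\cB|\le M(p+k-1)+N+1\le3\delta n.
\end{align*}
If $\tau(\cH)\ge(1-\delta)N$, Lemma~\ref{lem:layers}(ii) shows that $|\cB|$ and $|\cC|$ are both at least $(1-\delta)^2MN\ge(1-5\delta)n$ in every locally valid pattern.
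\cqfd

Actuators and sensors may have different prices. Theorem~\ref{thm:two} gives the best possible approximation factor in that case too.

\medskip

\begin{corol}\label{cor:prices}
Fix a price $\beta>0$ per excitation and $\gamma>0$ per measurement, and let $\alpha_0=(\beta+\gamma)/\min(\beta,\gamma)$. The pattern $(V,V)$ costs at most $\alpha_0$ times as much as any locally valid pattern. Unless P\,=\,NP, for no constant $\alpha<\alpha_0$ does a polynomial-time algorithm find, for every three-layer network, a locally valid pattern costing at most $\alpha$ times as much as the cheapest globally valid one.
\end{corol}

\medskip

\begin{proof}
The first claim follows from Lemma~\ref{lem:basic}(i). For the second, reversing the edges lets us assume $\gamma\le\beta$. In case (i) of Theorem~\ref{thm:two}, such an algorithm returns a cost of at most $\alpha(\gamma+\beta\epsilon)n$. In case (ii), it returns a cost of at least $(1-\epsilon)(\beta+\gamma)n$. For small $\epsilon$, this distinguishes the two cases.
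\end{proof}

Theorem~\ref{thm:two} does not rely on the use of a single frequency. Let the modules be stable, strictly proper real rational functions of unrestricted order. The recovery in Lemma~\ref{lem:layers}(i) uses only field operations, so it succeeds whenever a fixed nonzero polynomial in the modules is not the zero function. Conversely, a pattern violating a bound of Lemma~\ref{lem:layers}(ii) makes a matrix of Lemma~\ref{lem:basic}(ii) rank deficient through its size or its zeros, hence at every $G(z)$. A null vector over $\mathbb{R}(z)$ can be rescaled to be stable and strictly proper. Adding it to the corresponding row or column of $G(z)$ gives a second network with the same data, which is stable because the graph is acyclic.

\section{FROM LOCAL TO GLOBAL IDENTIFIABILITY}\label{sec:gap}

Suppose that a locally valid pattern has been found, for instance with the rank test of \cite{lh}. By Lemma~\ref{lem:basic}(iii), it becomes globally valid once the larger of $\cB$ and $\cC$ is replaced by $V$. We show that the guarantee of this crude repair cannot be improved.

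\medskip

\begin{thm}\label{thm:gap}
Let $\epsilon\in(0,1/4)$.
\begin{enumerate}[(i)]
\item Every network satisfies $\sglob\le n+\frac12\sloc\le\frac32\sloc$.
\item There is an acyclic network with $\sloc=n$ and $\sglob\ge(\frac32-\epsilon)n$.
\item Given an acyclic network and a locally valid pattern with $n$ signals, it is NP-hard to distinguish $\sglob\le(1+\epsilon)n$ from $\sglob\ge(\frac32-\epsilon)n$.
\end{enumerate}
\end{thm}

\medskip

The proof relies on a network $D(\cH)$ with one twofold ambiguity for each hyperedge of a $k$-uniform hypergraph $\cH$, $k\ge2$. As in \cite{hansson}, some edges serve to absorb equations, and the remaining equations have two solutions. We use forward edges for this purpose, where \cite{hansson} uses return edges.

For each $u\in U$, take two \emph{inner} nodes $u'$ and $u''$. For each hyperedge $F=\{u_1,\dots,u_k\}$, take sources $s_{F,i}$ and sinks $t_{F,i}$, $1\le i\le k$. Add one more source $s_*$ and one more sink $t_*$. Let $\cB_0$ consist of the sources and the nodes $u'$, and let $\cC_0$ consist of the sinks and the nodes $u''$. The edges are:
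\begin{itemize}
\item $s_{F,i}\to u_i'$ and $u_i''\to t_{F,i}$, for all $F$ and $i$;
\item all edges from $\cB_0$ to $\cC_0$, except $s_{F,i}\to t_{F,i}$ and $s_{F,i+1}\to t_{F,i}$, for all $F$ and all $i$ modulo $k$.
\end{itemize}
This network is acyclic. The missing edges associated with $F$ form an undirected cycle of length $2k$.

\medskip

\begin{lemma}\label{lem:ambiguity}
A pattern of $D(\cH)$ is locally valid if and only if $\cB\supseteq\cB_0$ and $\cC\supseteq\cC_0$. It is globally valid if and only if, in addition,
\begin{align}\label{eq:cover}
\{u\in U: u'\in\cC \text{ or } u''\in\cB\}
\end{align}
is a cover of $\cH$.
\end{lemma}

\medskip

\begin{proof}
We have $N^-(t_*)=\cB_0$, and no path leads from $\cC_0$ to $\cB_0$. The rank of $T_{\cB_0,\cB}$ is thus at most $|\cB\cap\cB_0|$, and Lemma~\ref{lem:basic}(ii) forces $\cB\supseteq\cB_0$. In the same way, $N^+(s_*)=\cC_0$ forces $\cC\supseteq\cC_0$. This is the mechanism of the dources and dinks of \cite{dags}.

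We now compute the fiber of a generic $G$ for the pattern $(\cB_0,\cC_0)$. Let $X=G_{\cB_0,\cB_0}$, $Y=G_{\cC_0,\cC_0}$ and $Q=G_{\cC_0,\cB_0}$. The product of two matrices supported like $X$ is zero, and likewise for $Y$. Hence
\begin{align}\label{eq:blocks}\begin{split}
&T_{\cB_0,\cB_0}=I+X,\qquad T_{\cC_0,\cC_0}=I+Y,\\
&T_{\cB_0,\cC_0}=0,\qquad T_{\cC_0,\cB_0}=(I+Y)Q(I+X).
\end{split}\end{align}
A matrix with blocks $X+\Xi$, $Y+\Psi$ and $\tilde Q$ therefore has the same data as $G$ if and only if
\begin{align*}
\tilde Q=(I-\Psi)Q(I-\Xi).
\end{align*}
So the fiber corresponds to the pairs $(\Xi,\Psi)$ for which this product vanishes at the missing edges.

Consider a missing edge $s\to t$. Let $u'$ be the unique out-neighbor of $s$ in $\cB_0$, and $v''$ the unique in-neighbor of $t$ in $\cC_0$. With $\xi_s=\Xi_{u's}$ and $\psi_t=\Psi_{tv''}$, the condition reads
\begin{align}\label{eq:bilinear}
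Q_{tu'}\,\xi_s+Q_{v''s}\,\psi_t=Q_{v''u'}\,\xi_s\psi_t .
\end{align}
Different hyperedges involve disjoint sets of unknowns. Each hyperedge has $2k$ unknowns and $2k$ equations, whose $6k$ coefficients are distinct entries of $G$.

If one of $\xi_s,\psi_t$ vanishes in \eqref{eq:bilinear}, so does the other. Going around the cycle, the unknowns of a hyperedge are thus all zero or all nonzero. In the second case, \eqref{eq:bilinear} is equivalent to
\begin{align*}
Q_{tu'}\,\psi_t^{-1}+Q_{v''s}\,\xi_s^{-1}=Q_{v''u'},
\end{align*}
a square linear system in the reciprocals. Its determinant is a signed sum of two distinct monomials, so it is nonzero. Each coordinate of its solution is a nontrivial linear combination of the right-hand sides, with coefficients depending only on the left-hand sides, and is nonzero by genericity. Each hyperedge therefore has exactly two solutions: one with all unknowns zero and one with none zero. The fiber has $2^m$ points, so $(\cB_0,\cC_0)$ is locally valid.

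Finally, let $\cB\supseteq\cB_0$ and $\cC\supseteq\cC_0$. By \eqref{eq:blocks}, the additional data reveal exactly the edges into the measured nodes $u'$ and the edges out of the excited nodes $u''$. They exclude the nonzero solution of $F$ if and only if $F$ meets the set \eqref{eq:cover}.
\end{proof}

\textbf{Proof of Theorem \ref{thm:gap}:}
Statement (i) follows from Lemma~\ref{lem:basic}(iii) and $n\le\sloc$.

For (ii) and (iii), we make the sources and sinks a small fraction of the network. Take $q^2$ copies of $D(\cH)$, indexed by $(a,b)\in\{1,\dots,q\}^2$. Merge the corresponding sources of copies with the same $a$, and the corresponding sinks of copies with the same $b$. The result is acyclic and has
\begin{align*}
n=2Nq^2+2(km+1)q
\end{align*}
nodes. Two copies share only sources, or only sinks, or nothing, so they share no edge.

A path cannot pass through a source or a sink. Every path of positive length thus lies in one copy, and its endpoints determine that copy. The entries of $T$ are therefore the entries of the matrices $T$ of the copies, together with zeros. It follows that the fiber of a pattern is the product of the fibers of its restrictions to the copies. Since inner nodes are not shared, Lemma~\ref{lem:ambiguity} gives an explicit locally valid pattern with $n$ signals, and
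\begin{align*}
\sloc=n,\qquad \sglob=n+q^2\tau(\cH).
\end{align*}

Fix a rational $\delta\in(0,\epsilon]$ and take $q=\lceil(km+1)/\delta\rceil$, so that $2Nq^2\le n\le2(1+\delta)Nq^2$. If $\tau(\cH)\le\delta N$, then $\sglob\le(1+\delta)n$. If $\tau(\cH)\ge(1-\delta)N$, then
\begin{align*}
\sglob\ge n+\frac{1-\delta}{2(1+\delta)}\,n\ge\Big(\frac32-\delta\Big)n.
\end{align*}
Theorem~\ref{thm:dgkr} now gives (iii). For (ii), let $\cH$ be the complete graph on $N\ge1/\delta$ vertices, for which $\tau(\cH)=N-1$.
\cqfd

\section{ALGORITHM FOR MINOR-FREE NETWORKS}\label{sec:algorithm}

A network is \emph{$K_h$-minor-free} if the complete graph $K_h$ cannot be obtained from its underlying undirected graph by deletions and edge contractions. Planar networks are $K_5$-minor-free. We now let each excitation and each measurement have its own rational price in $[0,1]$.

\medskip

\begin{thm}\label{thm:scheme}
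Fix $h$ and $\epsilon>0$, and let ``valid'' mean either locally or globally valid. There is a deterministic polynomial-time algorithm that, given a $K_h$-minor-free network, returns a valid pattern whose cost exceeds the optimum by at most $\epsilon n$. With unit prices, its number of signals is at most $1+\epsilon$ times the optimum. The exponent of the running time does not depend on $h$ or $\epsilon$.
\end{thm}

\medskip

The algorithm excites and measures a small set $S$ and treats the remaining parts separately. A \emph{decomposition} consists of $S\subseteq V$ and of a partition of $V\setminus S$ into \emph{pieces}, with no edge between different pieces. Let $\partial P$ be the set of nodes of $S$ adjacent to the piece $P$, in either direction. An ordered pair $(i,j)$, possibly with $i=j$, is \emph{shared} if it lies in $\partial P\times\partial P$ for at least two pieces. Let $\mu$ be the number of shared pairs.

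Let $x_P$ collect the modules with at least one endpoint in $P$, and set
\begin{align*}
A_P=(I-G_{P,P})^{-1},\qquad R_P=G_{S,P}A_PG_{P,S}.
\end{align*}
The matrix $R_P$ is the transfer from $S$ to $S$ through $P$, and vanishes outside $\partial P\times\partial P$. Given a pattern, let $f_P(x_P)$ be the vector made of:
\begin{itemize}
\item the entries of $A_P$ in rows $\cC\cap P$ and columns $\cB\cap P$;
\item the rows $\cC\cap P$ of $A_PG_{P,S}$;
\item the columns $\cB\cap P$ of $G_{S,P}A_P$;
\item the entries $(i,j)$ of $R_P$ such that $j\to i$ is not an edge and $(i,j)$ is not shared.
\end{itemize}
Let $g_P(x_P)$ be the vector of entries $(i,j)$ of $R_P$ such that $j\to i$ is not an edge and $(i,j)$ is shared. Both maps are defined where $I-G_{P,P}$ is invertible. When $S$ is excited and measured, the experiment reveals each $f_P$, but only the sum of the $g_P$.

\medskip

\begin{defn}
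The restriction $(\cB\cap P,\cC\cap P)$ is \emph{locally admissible} if the fiber of $f_P$ through a generic point is finite. It is \emph{globally admissible} if, in addition, the fiber of $(f_P,g_P)$ through a generic point is a single point.
\end{defn}

\medskip

Admissibility does not depend on the signals chosen in other pieces. The restriction $(P,P)$ is always globally admissible, because $f_P$ then determines $x_P$. The next proposition, proved in the Appendix, says that validity is equivalent to admissibility of all pieces, up to $\mu$ exceptions. Its main point is that the discrete ambiguities of different pieces generically cannot cancel in the sum of the $g_P$.

\medskip

\begin{prop}\label{prop:separation}
Consider a decomposition and a pattern with $S\subseteq\cB\cap\cC$. The following hold in the local sense and in the global sense.
\begin{enumerate}[(i)]
\item If the restriction to every piece is admissible, the pattern is valid.
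\item If the pattern is valid, its restriction is admissible for all but at most $\mu$ pieces.
\end{enumerate}
\end{prop}

\medskip

We therefore need a decomposition with few shared pairs, which a small separator alone does not guarantee. The next lemma, also proved in the Appendix, provides one.

\medskip

\begin{lemma}\label{lem:decomposition}
For all $h$ and $\eta>0$, there is a constant $\kappa(h,\eta)$ with the following property. Every $K_h$-minor-free network has a decomposition such that $|P\cup\partial P|\le\kappa(h,\eta)$ for all pieces, and
\begin{align*}
|S|+\mu\max_P|P|\le\eta n .
\end{align*}
It can be computed deterministically in polynomial time, with an exponent independent of $h$ and $\eta$.
\end{lemma}

\begin{algorithm}
\caption{Signal selection}\label{algo:selection}
\begin{algorithmic}[1]
\Require A $K_h$-minor-free network, prices, $\epsilon$, and the notion of validity (local or global)
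\Ensure A valid pattern within $\epsilon n$ of the optimal cost
\State Compute the decomposition of Lemma~\ref{lem:decomposition} for $\eta=\epsilon/2$, and list its shared pairs
\State $\cB\gets S$, $\cC\gets S$
\For{each piece $P$}
\State Test the admissibility of the $4^{|P|}$ restrictions
\State Add a cheapest admissible one to $(\cB,\cC)$
\EndFor
\State \textbf{return} $(\cB,\cC)$
\end{algorithmic}
\end{algorithm}

\textbf{Proof of Theorem \ref{thm:scheme}:}
We run Algorithm~\ref{algo:selection}. Apart from zero components, $f_P$ and $g_P$ involve only the at most $\kappa(h,\eta)$ nodes of $P\cup\partial P$. By (G1) and (G2), each admissibility test thus takes a time bounded in terms of $h$ and $\epsilon$. The output is valid by Proposition~\ref{prop:separation}(i).

Let $(\cB^*,\cC^*)$ be an optimal valid pattern, of cost $\mathrm{OPT}$. The pattern $(\cB^*\cup S,\cC^*\cup S)$ is valid too. By Proposition~\ref{prop:separation}(ii), its restrictions are admissible in all but at most $\mu$ pieces. In the admissible pieces, the algorithm spends no more than $(\cB^*,\cC^*)$ does. In any other piece $P$, it spends at most $2|P|$. Its total cost is at most
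\begin{align*}
\mathrm{OPT}+2|S|+2\mu\max_P|P|\le \mathrm{OPT}+\epsilon n .
\end{align*}
With unit prices, $\mathrm{OPT}\ge n$ by Lemma~\ref{lem:basic}(i).
\cqfd

The error term cannot be removed for $h\ge7$, unless P\,=\,NP.

\medskip

\begin{prop}
Computing $\sloc$ or $\sglob$ is NP-hard for acyclic $K_7$-minor-free networks.
\end{prop}

\medskip

\begin{proof}
Computing $\tau(\cH)$ is NP-hard for planar graphs $\cH$ \cite{gjs}. Take the vertices $U$ of such a graph as nodes. For each of its edges $e$, add a source $s_e$ feeding both ends of $e$. Add a sink $t$ fed by $U$, and a sink $t_*$ fed by $U$ and by all sources. Deleting the two sinks leaves a planar graph, so the network has no $K_7$ minor.

By Lemma~\ref{lem:basic}(ii), a locally valid pattern excites all of $N^-(t_*)$ and measures both sinks. It also measures an end of each $e$, since otherwise the three columns of $T_{\cC,N^+(s_e)}$ vanish outside the rows $t,t_*$. Hence $\sloc\ge n+\tau(\cH)$.

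Conversely, consider any pattern meeting these requirements. The edges out of $U$ and the edges into measured nodes of $U$ are entries of the data. Then $T_{ts_e}$ gives the remaining edge from $s_e$ to $U$, if any, and $T_{t_*s_e}$ gives the edge $s_e\to t_*$. Hence $\sloc=\sglob=n+\tau(\cH)$.
\end{proof}

\section{CONCLUSION}

We asked how well the excitations and measurements of a network can be selected in polynomial time. For arbitrary topologies, the best constant factor is that of exciting and measuring every node, unless P\,=\,NP. As soon as one minor is excluded, every fixed factor above 1 can be achieved. We also found that local identifiability, used as a design criterion, can underestimate the number of signals needed for uniqueness by a factor arbitrarily close to $3/2$.

Several questions remain open. The constants in Algorithm~\ref{algo:selection} grow very fast with $1/\epsilon$, so it does not yet give a practical method. We do not know whether the exact problem is NP-hard on planar networks. Finally, our guarantee for node-dependent prices is additive. It says little when most signals are already installed and only a few must be added.

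\appendix

\subsection{Proof of Proposition \ref{prop:separation}}

Let $G$ be generic and $x=(x_P)_P$. We first show that the fiber of $G$ is in bijection with the fiber through $x$ of
\begin{align*}
\Phi(x)=\Big(\big(f_P(x_P)\big)_P,\ \sum_Pg_P(x_P)\Big).
\end{align*}
Let $J=V\setminus S$. By Jacobi's identity,
\begin{align*}
\det T_{S,S}=\det(I-G_{J,J})/\det(I-G).
\end{align*}
The matrix $T_{S,S}$ is invertible and is part of the data. Hence $I-\tilde G_{J,J}$ is invertible for every $\tilde G$ in the fiber, and we may restrict attention to matrices with this property.

For such a matrix, $A=(I-G_{J,J})^{-1}$ is block diagonal with blocks $A_P$. Moreover, $I-G$ is invertible if and only if its Schur complement
\begin{align*}
Z=I-G_{S,S}-\sum_PR_P
\end{align*}
is invertible. In that case
\begin{align*}
T_{S,S}&=Z^{-1}, & T_{J,S}&=AG_{J,S}Z^{-1},\\
T_{S,J}&=Z^{-1}G_{S,J}A, & T_{J,J}&=A+T_{J,S}ZT_{S,J}.
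\end{align*}
Since $S\subseteq\cB\cap\cC$, the data determine, and are determined by, the matrix $Z$ and the first three groups of entries of all the $f_P$. The entries $Z_{ij}$ for which $j\to i$ is not an edge amount to the fourth groups and to $\sum_Pg_P$. For each edge $j\to i$ within $S$, and any values of the $x_P$, exactly one value of $G_{ij}$ gives the required $Z_{ij}$. This establishes the bijection.

\medskip

We turn to the local statements. If all the $f_P$ have finite fibers, so does $\Phi$, which gives (i). Conversely, suppose that the fiber of $\Phi$ is finite. By (G1), the gradient of $\sum_Pg_P$ is injective on $\bigoplus_P\ker\nabla f_P(x_P)$. This gradient has at most $\mu$ rows, so at most $\mu$ of the kernels are nonzero. This gives (ii).

\medskip

Now suppose that the pattern is globally valid. If $\tilde x_P$ has the same image as $x_P$ under $(f_P,g_P)$, replacing $x_P$ by $\tilde x_P$ preserves $\Phi$, so $\tilde x_P=x_P$. Every locally admissible restriction is therefore globally admissible, and global (ii) follows from local (ii).

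\medskip

It remains to prove global (i). Assume that all restrictions are globally admissible, and let $\Phi(\tilde x)=\Phi(x)$. Set
\begin{align*}
e_P=g_P(\tilde x_P)-g_P(x_P),\qquad\text{so that}\quad\sum_Pe_P=0.
\end{align*}
It suffices to show that $e_P=0$ for every $P$, since admissibility then gives $\tilde x_P=x_P$.

The fiber of $f_P$ through $x_P$ is finite and contains $\tilde x_P$. By (G1), the entries of $e_P$ are algebraic over $\mathbb{Q}(x_P)$. As $e_P=-\sum_{P'\ne P}e_{P'}$, they are also algebraic over the field generated by the modules of the other pieces. These two sets of modules are disjoint, and their union is algebraically independent. A number algebraic over both fields is therefore algebraic over $\mathbb{Q}$, so $e_P$ has algebraic entries.

Consider the set of points $y$ for which some $\tilde y$ satisfies
\begin{align}\label{eq:shift}
f_P(\tilde y)=f_P(y),\qquad g_P(\tilde y)=g_P(y)+e_P .
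\end{align}
It is defined with algebraic coefficients and contains $x_P$. By (G2), it contains every generic point.

For a positive integer $\lambda$, let $L_\lambda$ multiply the modules from $S$ to $P$ by $\lambda$ and leave the others unchanged. This map preserves the domain of $f_P$. It multiplies each component of $f_P$ by $1$ or $\lambda$, and it multiplies $g_P$ by $\lambda$. The point $y=L_\lambda^{-1}x_P$ is generic, so \eqref{eq:shift} has a solution $\tilde y$, and
\begin{align*}
f_P(L_\lambda\tilde y)=f_P(x_P),\qquad g_P(L_\lambda\tilde y)=g_P(x_P)+\lambda e_P .
\end{align*}
If $e_P\ne0$, different values of $\lambda$ give infinitely many points in the fiber of $f_P$ through $x_P$. This contradicts admissibility, so $e_P=0$.
\cqfd

\subsection{Proof of Lemma \ref{lem:decomposition}}

We work in the underlying simple undirected graph and use two known results on $K_h$-minor-free graphs with $n$ nodes. First, they have at most $cn$ edges, where $c\ge1$ depends only on $h$ \cite{thomason}. Second, one can find in polynomial time at most $h^{3/2}\sqrt n$ nodes whose removal leaves components of at most $2n/3$ nodes \cite{ast}.

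As in \cite{lt}, apply the second result repeatedly to all components with more than $\nu$ nodes. When splitting a component of size $n'$, charge $h^{3/2}/\sqrt{n'}$ to each of its nodes. The charges of one node are bounded by a geometric series with sum at most $6h^{3/2}/\sqrt\nu$. Hence, for every $\delta>0$, we can remove at most $\delta n$ nodes and leave components of at most $\nu(\delta)=\lceil36h^3/\delta^2\rceil$ nodes.

\medskip

We first find a gap in the degrees. Let $\theta=\eta/6$ and $d_0=1$, and define
\begin{align*}
\nu_j=\nu(\theta/d_j),\quad d_{j+1}=d_j+\big\lceil 2c\nu_j(1+2c\nu_j^2d_j^2)/\theta\big\rceil .
\end{align*}
The degrees sum to at most $2cn$. So for some $j<\lceil2c/\theta\rceil$, the nodes with degree in $(d_j,d_{j+1}]$ have total degree at most $\theta n$. Call these nodes \emph{medium}. Write $d=d_j$ and $\nu=\nu_j$, which are bounded in terms of $h$ and $\eta$. The set $H$ of nodes with degree above $d_{j+1}$ satisfies
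\begin{align}\label{eq:hubs}
|H|\le\frac{2cn}{d_{j+1}}\le\frac{\theta n}{\nu(1+2c\nu^2d^2)} .
\end{align}

\medskip

Next, compute a set $S_0$ of at most $\theta n/d$ nodes whose removal leaves components of at most $\nu$ nodes. Let $S_1$ consist of the medium nodes and of $S_0\setminus H$. Its total degree is at most $2\theta n$. As no node is isolated, $S_1$ has at most $2\theta n$ nodes, and it has at most $2\theta n$ neighbors. Let $S$ consist of $H$, $S_1$ and the neighbors of $S_1$. Then $|S|\le5\theta n$.

Each component $\Gamma$ left after deleting $H\cup S_1$ has at most $\nu$ nodes, all of degree at most $d$. Take as pieces the nonempty sets $P=\Gamma\setminus S$. No edge joins two pieces, and $|P\cup\partial P|\le\nu(d+1)$. The nodes of $P$ have no neighbor in $S_1$, so $\partial P\subseteq\Gamma\cup H$. Both nodes of a shared pair therefore lie in $H$.

\medskip

It remains to count these pairs. Each $\Gamma$ has at most $\nu d$ neighbors in $H$. For each $\Gamma$ with at least two such neighbors, choose an unordered pair of them uniformly at random. The components are connected and disjoint, so the chosen pairs form a simple graph on $H$ that is a minor of the network. This graph has at most $c|H|$ edges. Every pair of distinct nodes of $H$ adjacent to a common component is one of its edges with probability at least $(\nu d)^{-2}$. There are thus at most $c\nu^2d^2|H|$ such unordered pairs.

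Counting both orders and the diagonal pairs, and using \eqref{eq:hubs}, we obtain
\begin{align*}
\mu\le(1+2c\nu^2d^2)|H|\le\theta n/\nu .
\end{align*}
Hence $|S|+\mu\max_P|P|\le6\theta n=\eta n$. The random choice is used only for counting, so the construction is deterministic.
\cqfd

\end{document}
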